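# A Direct Proof of the Grid-based Bound for Finite, Constrained Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

Constrained Partially Observable Markov Decision Processes (CPOMDPs) are often solved by interpolating beliefs on a finite grid. Mohammadi, Skandari, and Shah showed that, under linear interpolation, the grid model attains every vector of expected total rewards that the original model attains. It therefore gives a lower bound for any minimization problem over such vectors, linear or not. Their proof uses occupancy measures, compactness, a separating hyperplane, and Lovejoy's bound for unconstrained problems. We give a short proof that invokes no outside result. It rests on one linear recursion. Multiplied by the matrix of grid points, the recursion describes the original model. Summed over histories, it describes the grid model under an explicit randomized Markov policy. The proof applies to finite sets of states, actions, and observations, and to any convex weights that reproduce the interpolated beliefs. It treats finite horizons and discounted infinite horizons with bounded rewards together.

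*Key words:* Constrained partially observable Markov decision process; grid-based approximation; linear interpolation; occupancy measure

## 1. Introduction

A policymaker who designs a screening program must weigh health benefits against costs without observing the patient's true condition. Partially observable Markov decision processes (POMDPs) describe such problems well, but they can rarely be solved exactly over long horizons. A common remedy is to write each posterior belief as a convex combination of finitely many grid points and to treat the weights as transition probabilities. The result is a finite Markov decision process (MDP).

To certify a policy as nearly optimal, the policymaker needs to know that this MDP errs in one direction only. Criteria such as the incremental cost-effectiveness ratio (ICER) are non-linear and come with constraints, so the guarantee has to cover them too. Theorem 1 of Mohammadi et al. (2023) provides it: when randomized policies are allowed, the grid model attains every reward vector that the finite POMDP attains. This paper gives a simpler proof of that theorem.

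## 2. Literature Review

Lovejoy (1991) established the grid-based bound for unconstrained POMDPs. Its usual proof passes to the belief MDP, shows that the optimal value function is convex, and carries Jensen's inequality through the Bellman recursion (Hauskrecht 2000, Bork et al. 2020). Poupart et al. (2015) obtained the bound for linear objectives under linear constraints. Mohammadi et al. (2023) reached arbitrary objectives and constraints by contradiction. They reduce to Markov policies, show that the attainable reward sets are compact and convex, and separate a supposedly missing vector by a hyperplane. The normal vector then defines an unconstrained POMDP that violates Lovejoy's bound.

A second line of work explains such bounds by giving the controller extra information, which it is free to ignore (Zhang and Liu 1997, Yu and Bertsekas 2004). Yu (2006) develops this idea into a general framework and derives linear programming bounds for constrained average-cost POMDPs. This is the closest earlier work. The idea of reproducing a POMDP policy inside the approximating model belongs to this line. As we recall it, the thesis also compares the models policy by policy, although we did not have its full text at hand. We therefore claim no priority for that form of the result.

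The two devices in our proof are also classical. In the realization theory of hidden Markov models, an invariant polyhedral cone yields non-negative matrices that reproduce the probabilities of observation sequences (Dharmadhikari 1963, Heller 1965). Eq. 5 below is a controlled version of this relation, and a similar relation underlies the POMDP compression of Poupart and Boutilier (2002). Obtaining a Markov policy by normalizing occupancy measures is due to Derman and Strauch (1966), and Mohammadi et al. (2023) use it as well. We prove what we need of both devices.

## 3. Contributions

Our contribution is the proof. Of the ingredients used by Mohammadi et al. (2023), it keeps only the normalization of occupancy measures. One matrix identity, which restates the definition of linear interpolation, replaces compactness, convexity, separation, and Lovejoy's bound. The work behind that bound also disappears: we need no sufficiency of beliefs, Bellman equation, or convexity of a value function. The unconstrained bound follows as a special case.

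The proof also avoids the construction required by the extra-information argument. To obtain the theorem that way, one builds additional signals jointly with the hidden states and checks that the original process keeps its law. One then shows that the enriched posterior is the current grid point, and converts the policy into one that sees only the grid model. We never place hidden states and grid points on a common probability space, and we compute no posterior given a history.

## 4. Grid-based Approximations

In this section, we define the two models and state the result. Appendix A lists the notation, and Appendix B contains the proofs.

### 4.1. Model Formulation

Distributions are row vectors throughout. The POMDP has the following components.

- **Decision Epochs:** Decisions are made at epochs $1\le t<T$. The horizon $T$ is finite or infinite, and the discount factor is $\gamma\in(0,1]$.
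- **States, Actions, and Observations:** These form finite sets $S$, $A$, and $O$.
- **Transition and Observation Probabilities:** Action $a$ in state $s$ produces observation $o$ and next state $s'$ with probability $M^{ao}(s,s')$, regardless of the past.
- **Belief Update:** Under belief $b$ and action $a$, observation $o$ has probability $k(o|b,a)=\sum_{s'}(bM^{ao})(s')$. When this is positive, the posterior is $\tau(b,a,o)=bM^{ao}/k(o|b,a)$.
- **Initial Belief:** A belief $b$ is drawn from a finite set $H_1$ with probability $\delta(b)$ and shown to the decision-maker. The hidden state $s_1$ is then drawn from $b$. A fixed prior is the case $|H_1|=1$.
- **Policies:** The history $h_t$ lies in $H_t$, where $H_{t+1}=H_t\times A\times O$. A policy $\pi\in\Pi^{HR}$ takes action $a$ after history $h$ with probability $\pi(a|h)$. This includes policies defined on beliefs, since beliefs are functions of the history.
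- **Rewards:** The per-period reward $r(s,a)$ and terminal reward $R(s)$ lie in $\mathbb R^m$, with one coordinate for each reward stream.

The reward vector of a policy is

$$\mathcal R(\pi)=\mathbb E^{\pi}\Big[\sum_{t<T}\gamma^t r(s_t,a_t)+\gamma^T R(s_T)\Big]. \tag{1}$$

The matrices $M^{ao}$, the rewards $r$, and the weights $\theta^{ao}$ below may depend on $t$, and we omit this index. When $T=\infty$, we drop the terminal reward and assume that $\gamma<1$ and that the rewards are uniformly bounded.

### 4.2. Linear Interpolation

Let $G$ be a finite set of beliefs. Linear interpolation assigns a distribution $\theta^b$ on $G$ to each $b\in H_1$. It also assigns a distribution $\theta^{ao}(g,\cdot)$ on $G$ to each $g\in G$, $a\in A$, and $o\in O$ with $k(o|g,a)>0$. The only requirement is that

$$b=\sum_{g\in G}\theta^b(g)\,g,\qquad \tau(g,a,o)=\sum_{g'\in G}\theta^{ao}(g,g')\,g'. \tag{2}$$

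An initial belief that lies on the grid may simply be given weight one on itself.

Put $Q^{ao}(g,g')=k(o|g,a)\,\theta^{ao}(g,g')$, read as zero when $k(o|g,a)=0$. The grid MDP has states $g_t\in G$. Its initial distribution, transition matrices, and rewards are

$$\hat\delta=\sum_{b\in H_1}\delta(b)\theta^b,\qquad P^a=\sum_{o}Q^{ao},\qquad \hat r(g,a)=\sum_s g(s)r(s,a),\qquad \hat R(g)=\sum_s g(s)R(s). \tag{3}$$

Let $\hat\Pi^{HR}$ be the set of its randomized, history-dependent policies. These see grid points and past actions, but not observations. The vector $\hat{\mathcal R}(\hat\pi)$ is defined as in Eq. 1, with $g_t,\hat r,\hat R$ in place of $s_t,r,R$.

### 4.3. Bounding Result

Let $\mathcal A=\mathcal R(\Pi^{HR})$ and $\mathcal B=\hat{\mathcal R}(\hat\Pi^{HR})$. Take any feasibility set $\chi\subset\mathbb R^m$ and any objective $\varphi:\chi\to\mathbb R$. With $\inf\emptyset=+\infty$, the CPOMDP and its approximation have values

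$$v=\inf_{u\in\mathcal A\cap\chi}\varphi(u),\qquad \hat v=\inf_{u\in\mathcal B\cap\chi}\varphi(u). \tag{4}$$

**THEOREM 1.** *In the setting of Sections 4.1 and 4.2, for every $\pi\in\Pi^{HR}$ there is a randomized Markov policy $\hat\pi$ of the grid MDP with $\hat{\mathcal R}(\hat\pi)=\mathcal R(\pi)$. Consequently, $\mathcal A\subset\mathcal B$ and $v\ge\hat v$.*

The second sentence is Theorem 1 of Mohammadi et al. (2023). To prove it, we run the forward equation of the POMDP under $\pi$ with $Q^{ao}$ in place of $M^{ao}$. The occupancy measures of both models can be read off the solution.

In cost-effectiveness analysis, the reward vector is $(q,c)$, the health benefit and the cost. Taking $\varphi=c$ and $\chi=\{q\ge z\}$ shows that the approximate cost-effectiveness frontier never lies above the true one. Taking $\varphi=(c-c_0)/(q-q_0)$ and $\chi=\{q>q_0\}$ gives a lower bound on the optimal ICER against a fixed comparator $(q_0,c_0)$.

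Infinite-horizon grid models are usually solved over stationary policies. The next result, which Theorem 1 does not need, shows that the bound survives this restriction.

**COROLLARY 1.** *If $T=\infty$ and the model and weights do not depend on $t$, the randomized policy in Theorem 1 can be chosen stationary.*

## 5. Discussion and Conclusion

The grid-based bound holds because linear interpolation lets the grid MDP reproduce the expected reward of any policy at every epoch. Optimization enters only at the end, when infima over nested sets are compared. This explains why the objective and constraints can be arbitrary and why the two horizons share one proof.

Two examples, both with $A=\{0,1\}$, $\gamma=1$, and $R=0$, show the limits of the result.

- **The inclusion can be strict.** Let $S=\{0,1\}$ with a uniform prior, let $G$ consist of the two point masses, and let a single decision earn 1 if $a=s$ and 0 otherwise. Then $\mathcal A=\{1/2\}$ and $\mathcal B=[0,1]$.
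- **Randomization can be necessary, even for deterministic $\pi$.** Take one state, two decisions, reward $r(s,a)=a$, and a fair coin as the observation. Playing 0 and then the outcome of the coin earns $1/2$ in expectation. Every deterministic grid policy earns an integer.

The theorem gives the direction of the approximation error but not its size. Bounding $v-\hat v$ requires further assumptions on the grid, the objective, and the constraints.

## Appendix A Table of notations

| Symbol | Description |
|---|---|
| $H_t$ | Histories of the POMDP at epoch $t$ |
| $M^{ao}$ | $S\times S$ matrix of joint transition and observation probabilities |
| $Q^{ao}$ | Its $G\times G$ counterpart on the grid |
| $P^a$ | Transition matrix of the grid MDP, $\sum_o Q^{ao}$ |
| $\Gamma$ | $G\times S$ matrix whose row $g$ is the belief $g$ |
| $x(h)$ | Non-negative row vector on $G$ attached to history $h$ |
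| $y_t,\ y_t^a$ | State and state-action occupancy measures on $G$ |

## Appendix B Proofs

### B.1 CPOMDP Result

**Proof of Theorem 1:** Let $\Gamma$ be the $G\times S$ matrix whose row $g$ is the belief $g$. Then

$$Q^{ao}\,\Gamma=\Gamma M^{ao}. \tag{5}$$

Indeed, by Eq. 2, row $g$ on the left is $k(o|g,a)\,\tau(g,a,o)=gM^{ao}$. If $k(o|g,a)=0$, row $g$ vanishes on both sides.

Fix $\pi$. Attach to each history a non-negative row vector on $G$ by

$$x(b)=\delta(b)\,\theta^b\quad(b\in H_1),\qquad x(h,a,o)=\pi(a|h)\,x(h)\,Q^{ao}. \tag{6}$$

Define

$$y_t=\sum_{h\in H_t}x(h),\qquad y_t^a=\sum_{h\in H_t}\pi(a|h)\,x(h),\qquad \hat\pi_t(a|g)=\frac{y_t^a(g)}{y_t(g)},$$

where $\hat\pi_t(\cdot|g)$ is any distribution if $y_t(g)=0$. Since $y_t^a\ge0$ and $\sum_a y_t^a=y_t$, this is a Markov policy, and $y_t^a(g)=y_t(g)\hat\pi_t(a|g)$ for every $g$. We now read Eq. 6 in two ways.

- **Multiply by $\Gamma$.** By Eq. 2 and Eq. 5,
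$$x(b)\Gamma=\delta(b)\,b,\qquad x(h,a,o)\Gamma=\pi(a|h)\,\big[x(h)\Gamma\big]M^{ao}.$$
These are the initial condition and forward equation of the vectors $\mathbb P^\pi(h_t=h,\ s_t=\cdot)$, so $x(h)\Gamma=\mathbb P^\pi(h_t=h,\ s_t=\cdot)$. Hence $y_t\Gamma=\mathbb P^\pi(s_t=\cdot)$ and $y_t^a\Gamma=\mathbb P^\pi(s_t=\cdot,\ a_t=a)$.

- **Sum over histories.** By Eq. 3, $y_1=\hat\delta$ and $y_{t+1}=\sum_a y_t^aP^a$, that is,
$$y_{t+1}(g')=\sum_{g,a}y_t(g)\,\hat\pi_t(a|g)\,P^a(g,g').$$
These are the initial condition and forward equation of the grid MDP under $\hat\pi$. Hence $y_t=\mathbb P^{\hat\pi}(g_t=\cdot)$ and $y_t^a=\mathbb P^{\hat\pi}(g_t=\cdot,\ a_t=a)$.

By Eq. 3, $\hat r(\cdot,a)=\Gamma r(\cdot,a)$ and $\hat R=\Gamma R$. Therefore, for every $t<T$,

$$\mathbb E^{\pi}\,r(s_t,a_t)=\sum_a y_t^a\,\Gamma\,r(\cdot,a)=\mathbb E^{\hat\pi}\,\hat r(g_t,a_t).$$

If $T<\infty$, we also have $\mathbb E^\pi R(s_T)=y_T\Gamma R=\mathbb E^{\hat\pi}\hat R(g_T)$. Discounting and summing gives $\mathcal R(\pi)=\hat{\mathcal R}(\hat\pi)$. For $T=\infty$, sum and expectation commute because the rewards are bounded and $\gamma<1$. Thus $\mathcal A\subset\mathcal B$, and Eq. 4 gives $v\ge\hat v$. ■

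The same proof covers two variations of the model.

- **Restricted actions.** Suppose that state $s$ permits only actions in $A(s)$, and that grid point $g$ permits the non-empty set $\bigcap_{s:\,g(s)>0}A(s)$. If $\pi$ respects the restrictions and $a\notin A(s)$, then $y_t^a(g)\,g(s)\le\mathbb P^\pi(s_t=s,a_t=a)=0$. So $\hat\pi$ respects them too, once its arbitrary choices are made among permitted actions.
- **General initial distributions.** Suppose that $\delta$ is any Borel distribution on beliefs, with $\theta^b$ and $\pi$ measurable in $b$. Start Eq. 6 from $x(b)=\theta^b$, and integrate over the initial belief against $\delta$ in the definitions of $y_t$ and $y_t^a$. Then $x(h)\Gamma$ gives the same probabilities conditional on the initial belief, and the rest is unchanged.

### B.2 Stationary Policies

**Proof of Corollary 1:** Let $z^a=\sum_{t\ge1}\gamma^t y_t^a$ and $z=\sum_a z^a$. Choose a stationary policy $\sigma$ with $z^a(g)=z(g)\sigma(a|g)$, and let $P^\sigma(g,g')=\sum_a\sigma(a|g)P^a(g,g')$. From $y_1=\hat\delta$ and $y_{t+1}=\sum_a y_t^aP^a$, we obtain

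$$z=\gamma\hat\delta+\gamma\sum_a z^aP^a=\gamma\hat\delta+\gamma zP^\sigma.$$

Since $P^\sigma$ is stochastic and $\gamma<1$, iterating gives $z=\sum_{t\ge1}\gamma^t\hat\delta(P^\sigma)^{t-1}$. Hence $z^a(g)=\sum_{t\ge1}\gamma^t\,\mathbb P^\sigma(g_t=g,a_t=a)$, and

$$\hat{\mathcal R}(\sigma)=\sum_a z^a\,\hat r(\cdot,a)=\hat{\mathcal R}(\hat\pi)=\mathcal R(\pi).\qquad ■$$
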